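# Volume and Dimension of the Limit Sets of Model Optimization and Deep Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safeguarded deep propagations, such as the PODM scheme of Liu et al., converge on semi-algebraic models. On other nonconvex models, however, their guarantee says only that the limit points form a compact set $\Omega$ of critical points. In this work, we determine how small $\Omega$ can be made by any network, any safeguard, or any other black-box method of a given complexity. Consider methods that match the $O(\varepsilon^{-2})$ complexity of gradient descent in $\mathbb R^n$, $n\ge6$. On the one hand, for every such deterministic method there is a coercive $C^2$ objective, all of whose critical points are global minimizers, on which $\Omega$ fills 99% of the volume of the unit ball. On the other hand, with randomization the best worst-case Hausdorff dimension of $\Omega$ is exactly $n-4$. The best worst-case topological dimension is exactly $n-5$, with or without randomization. More generally, take $p$ Lipschitz derivatives and complexity $O(\varepsilon^{-q})$ with $q\ge(p+1)/p$. If $s=(p+1)q<n-1$, the two dimensions are $n-s$ and $n-1-\lfloor s\rfloor$.

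## 1 Introduction

Many learning and vision problems are solved by running an iterative method on a nonconvex model. Two things are usually asked of such a method. It should reach nearly critical points quickly, and its answer should settle down as the computation continues.

In recent years, trained networks have been placed inside these iterations [1], and safeguards have been designed to control them [2, 3]. In particular, Liu et al. [2] introduced the Propagation and Optimization based Deep Model (PODM). It accepts the proposal of a network if an optimality error is small, and otherwise takes a proximal gradient step. Their main theorem makes three assertions about the set $\Omega$ of limit points: it is compact, it consists of critical points, and it is a single point if the model is semi-algebraic.

The first two assertions allow $\Omega$ to be very large. Its size measures how much the reconstruction still depends on the stopping time, however long one waits. Since the network and the safeguard are both design choices, one may hope that a better design keeps $\Omega$ small on every model. A counterexample to one algorithm cannot decide this. It requires bounds that hold for all algorithms.

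### 1.1 Our Contributions

We prove such bounds and show that they are attained. They depend on one number, $s=(p+1)q$, which is the largest dimension of a set that can be searched exhaustively to accuracy $\varepsilon$ with $O(\varepsilon^{-q})$ queries.

**Table 1:** The best possible worst-case size of $\Omega$, for $q\ge(p+1)/p$ and $s<n-1$.

| Methods | Volume | Hausdorff dimension | Topological dimension |
|---|---|---|---|
| Deterministic | positive | $n$ | $n-1-\lfloor s\rfloor$ |
| Randomized | zero | $n-s$ | $n-1-\lfloor s\rfloor$ |

Our results are the following.

- For $s<n-1$, the limit points of any deterministic method can be forced to fill almost all of a ball. A single objective does this for any countable family of methods.
- We find the exact worst-case Hausdorff and topological dimensions for randomized methods. One method attains both, and it allows an arbitrary lower semicontinuous regularizer.
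- The lower bounds permit proximal queries and arbitrary computation between queries. They therefore apply to PODM with any network, and to every redesign in the same oracle model that retains its complexity.

## 2 Existing Guarantees: No Control of the Limit Set

As in [2], we consider the model
$$\min_{x\in\mathbb R^n}\Phi(x):=f(x)+g(x),\qquad n\ge2.\tag{1}$$
Earlier guarantees fall into two categories.

The first concerns the sequence of iterates. Descent methods converge under Łojasiewicz-type hypotheses [4, 5]. Without them, gradient trajectories can spiral around a circle of critical points [4, 6]. Bolte and Pauwels [7] obtained non-convergence of several classical methods even for convex functions in the plane. Each of these counterexamples concerns a particular dynamics.

The second concerns the number of queries needed to make the gradient small. Regularized Taylor methods of order $p$ need $O(\varepsilon^{-(p+1)/p})$ queries [8], which is optimal in high dimension [9]. In fixed dimension one can trap a critical point by searching hypersurfaces [10, 11, 12], and this regime has been studied further in [13, 14]. Asymptotic rates on a fixed instance are considered in [15]. To our knowledge, neither category gives a bound on the size of $\Omega$ that holds for all methods.

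**Admissible Models:** Fix an integer $p\ge1$ and $L>0$, and let $Q=[-1,1]^n$. The model (1) is *admissible* if

- $\nabla f,\dots,\nabla^pf$ are $L$-Lipschitz;
- $g$ is proper and lower semicontinuous;
- $\Phi$ is coercive and $\arg\min\Phi\subset Q$.

We call $f$ admissible if this holds with $g=0$. We write $\Phi^*=\min\Phi$ and $\operatorname{res}(x)=\operatorname{dist}(0,\partial\Phi(x))$, where $\partial$ is the limiting subdifferential.

**Methods:** A method knows $n,p,L,g$ and learns about $f$ through queries. A query is a point $z$ together with a matrix $\Lambda$ such that $\|\Lambda\|<1/L$. The answer is the unique solution $y$ of
$$y+\Lambda\nabla f(y)=z,\tag{2}$$
together with $f(y),\nabla f(y),\dots,\nabla^pf(y)$. We say that $y$ is *visited*. The choice $\Lambda=0$ is an ordinary query, and our upper bounds use only these. Other choices give proximal steps.

After $k$ answers, the method reports an output $x^k$ and chooses its next query. Both are arbitrary measurable functions of the answers and of a random seed. The method is *deterministic* if the seed is constant. The *limit set* $\Omega$ is the set of accumulation points of $(x^k)$.

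A method has *complexity exponent* $q>0$ if, on every admissible model,
$$\lim_{M\to\infty}\ \limsup_{k\to\infty}\ \mathbb P\big(\operatorname{res}(x^k)\ge Mk^{-1/q}\big)=0.\tag{3}$$
This follows from a bound $O(k^{-1/q})$ that holds almost surely or in expectation, even if its constant depends on the model. Throughout, $s=(p+1)q$.

## 3 Our Building-Blocks

In this section, we establish one module for building hard objectives and three modules for building solvers. All proofs are given in the supplemental materials.

Let $B(t)$ be the closed ball of radius $t$ about the origin, let $B=B(1)$, and let $S=\partial B$. Put
$$\|u\|_*=\max_{0\le\ell\le p+1}\ \sup_x\|\nabla^\ell u(x)\|.$$

**Carving Module:** Fix a smooth radial function $f_0$ that vanishes on $B$. Let its radial derivative be positive outside $B$ and constant outside $B(2)$. Scale $f_0$ so that its derivatives of orders $2,\dots,p+1$ have norm at most $L/2$.

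A *basin* is a pair $(f,\Theta)$, where $f\in C^\infty(\mathbb R^n)$ equals $f_0$ outside $B(2)$, and $\Theta$ is a smooth diffeomorphism from a neighborhood of $B(2)$ onto an open set. With $P=\Theta(B)$ and $U=\Theta(B(2))$, we require that

- $P\subset B$, $U\subset B(2)$, and $f$ is constant on $P$;
- $f\circ\Theta$ has positive radial derivative on $B(2)\setminus B$;
- $\|\nabla f\|$ is bounded away from zero outside $U$.

We call $P$ the *floor*. For example, $(f_0,\mathrm{id})$ is a basin.

The module tilts the floor slightly toward a chosen point, so that a fast method must report an answer near that point. It then flattens the floor again along rays that the method is unlikely to have inspected.

**Proposition 1.** *Fix a method, $q>0$, a basin $(f,\Theta)$, numbers $0<a<b<1$, and $\theta\in(0,1)$ with $\|f-f_0\|_*+\theta\le L/2$. There is $C>0$ with the following property. For every large integer $T$, with $r=CT^{-1/s}$, there is a set $\Sigma\subset S$ of at most $T+1$ points, depending on the seed, such that each nonrandom closed set $E\subset S$ admits a basin $(f',\Theta')$ satisfying:*

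1. *$f'=f$ outside $U$, $\|f'-f\|_*\le\theta$, and $U'\subset P$.*
2. *$\Theta(tu)\in\operatorname{int}P'$ for all $u\in E$ and $t\in[a,b]$.*
3. *On every admissible $\hat f$ that equals $f'$ outside $U'$,*
$$\mathbb P\Big(x^T\notin\Theta(B(a))\ \text{ and }\ \|\nabla\hat f(x^T)\|<T^{-1/q}/\theta\Big)\le\theta+\mathbb P\big(\operatorname{dist}(\Sigma,E)<r\big).$$

Changing a function away from the queries is the resisting-oracle principle of [16]. Here the change must also keep a large floor and create no critical point outside it. Otherwise the method could converge to that point.

**Search Module:** Let $A$ be compact and $e>0$. Take the standard grid of closed cubes of diameter $(e/L)^{1/(p+1)}$, and let $N(A,e)$ be the number of cubes that meet $A$. Query their centers $y$ and set
$$f_{A,e}(x)=\max_y\Big\{\mathcal T_y(x)-\frac{L}{(p+1)!}\|x-y\|^{p+1}\Big\},$$
where $\mathcal T_y$ is the Taylor polynomial of $f$ of order $p$ at $y$.

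**Descent Module:** This is the regularized Taylor method of [8], with $g$ added. Given $\varepsilon>0$, put $\sigma=(p!\,\varepsilon/(3L))^{1/p}$. Starting in $\operatorname{dom}g$, iterate
$$x^+\in\arg\min_y\Big\{\mathcal T_x(y)+\frac{2L}{(p+1)!}\|y-x\|^{p+1}+g(y)\Big\}.\tag{4}$$
Return $x^+$ as soon as $\|x^+-x\|\le\sigma$.

**Proposition 2.** *We have $f-e\le f_{A,e}\le f$ on $A$. Each step (4) lowers $\Phi$ by at least $L\|x^+-x\|^{p+1}/(p+1)!$. If descent starts at a point with $\Phi\le\Phi^*+e$, then it stops within $1+3(p+1)e/(\varepsilon\sigma)$ steps, travels at most $\sigma+3(p+1)e/\varepsilon$, and returns a point with $\operatorname{res}\le\varepsilon$.*

**Selection Module:** Fix a continuous surjection $\Gamma:[0,1]\to Q$. For a nonempty compact set $A\subset Q$, let
$$\operatorname{first}(A)=\Gamma(\min\Gamma^{-1}(A)).$$
This is the familiar leftmost-path rule from computability theory. If nonempty compact sets $A_i$ decrease to $A$, then $\min\Gamma^{-1}(A_i)$ increases to $\min\Gamma^{-1}(A)$. Hence $\operatorname{first}(A_i)\to\operatorname{first}(A)$.

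The module takes a list of compact sets $F_1,F_2,\dots$, called *probes*. Each probe may change finitely many times during the run. Put $Z_0=Q$. Stage $i\ge1$ uses $\varepsilon=2^{-i}$ and proceeds as follows.

1. Search $Q$, put $\Phi_i=f_{Q,1/i}+g$, and set
$$Z_i=\{x\in Z_{i-1}:\Phi_i(x)\le\min\nolimits_Q\Phi_i+1/i\}.$$
2. Let $j\le i$ be the least index with $F_j\cap Z_i\ne\emptyset$, and put $z_i=\operatorname{first}(F_j\cap Z_i)$. If there is no such index, put $z_i=\operatorname{first}(Z_i)$ and omit step 4.
3. Run descent from $z_i$.
4. For each $r\in\{1,\frac12,\dots,2^{-i}\}$, let $A=F_j\cap(z_i+B(r))$. If $N(A,\varepsilon r)\le r\varepsilon^{-q}$, search $A$ and minimize $f_{A,\varepsilon r}+g$ over $A$. Run descent from the minimizer for at most $1+3(p+1)r/\sigma$ steps.
5. Among the points returned by the descents that stopped, choose one nearest to $z_i$. Report it until the next stage ends.

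Ties are broken lexicographically. A probe $F$ is *thin* if, for every sufficiently small $r>0$, there is $\varepsilon_0>0$ such that
$$N\big(F\cap(z+B(r)),\varepsilon r\big)\le r\varepsilon^{-q}\quad\text{for all }z\text{ and all }\varepsilon<\varepsilon_0.\tag{5}$$

**Proposition 3.** *Let $q\ge(p+1)/p$. For any probes and any admissible model, the outputs of the selection module are bounded, $\Omega\subset\arg\min\Phi$, and*
$$\operatorname{res}(x^k)\le Ck^{-1/q}\quad\text{for all }k\ge C,\tag{6}$$
*where $C$ depends only on $n,p,q,L$. If the final probes are all thin and one of them meets $\arg\min\Phi$, then the outputs converge.*

## 4 Limit Sets of Efficient Solvers

We first iterate the carving module to obtain the lower bounds. Then we choose probes that attain them. We write $\dim_H$ for Hausdorff dimension and $\dim$ for topological dimension.

### 4.1 Lower Bounds: Large Limit Sets for Every Method

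In Proposition 1, the queries rule out about $T$ caps of radius about $T^{-1/s}$ on the sphere of directions. If $s<n-1$, their total area tends to zero. Against a deterministic method we know these caps, so we can keep nearly all directions. Against a randomized method we can still keep a fraction of order $1/T$.

**Theorem 1.** *(Unavoidable Size of the Limit Set) Suppose $s<n-1$. For every method with complexity exponent $q$ there is an admissible $f\in C^{p+1}$ whose critical set $K\subset B$ is connected, equals $\arg\min f$, and satisfies:*

1. *$K\subset\Omega$ almost surely.*
2. *$\dim_HK\ge n-s$.*
3. *$\dim K\ge n-1-\lfloor s\rfloor$.*

*If the method is deterministic, or more generally if its seed takes countably many values, then for any $\eta>0$ we can also arrange:*

4. *$\operatorname{vol}K\ge(1-\eta)\operatorname{vol}B$.*

### 4.2 Upper Bounds: A Solver Attaining Both Dimensions

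With thin probes, Proposition 3 leaves two possibilities: the outputs converge, or the set of minimizers misses every probe. A set that misses all rational coordinate flats of a given dimension is topologically small. A set that misses suitable random fractals is metrically small.

**Theorem 2.** *(Attainable Size of the Limit Set) Suppose $q\ge(p+1)/p$. In each case below there is a method that satisfies (6) for every seed and has the stated property on every admissible model.*

1. *If $s<n-1$, a deterministic method has $\dim\Omega\le n-1-\lfloor s\rfloor$.*
2. *If $s<n-1$, a randomized method has, almost surely, both $\dim\Omega\le n-1-\lfloor s\rfloor$ and $\dim_H\Omega\le n-s$.*
3. *If $s\ge n-1$, a deterministic method has $\Omega$ equal to a single point.*

Theorem 1 and parts 1 and 2 establish Table 1. Part 3 is included only to show that the range of Theorem 1 cannot be enlarged. It uses separating hypersurfaces in the spirit of [10, 11, 12].

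These bounds count queries to $f$. The auxiliary computations may be very expensive, and we do not propose the selection module as a practical solver.

## 5 Consequences for Safeguarded Propagations

We now take $p=1$ and $q=2$, so that $s=4$. Call an iterative algorithm *standard* if it makes a bounded number of queries per iteration and its iterates satisfy
$$\min_{l\le k}\|\nabla f(x^l)\|=O(k^{-1/2})$$
on every admissible $f$.

**PODM Is Standard:** In the notation of [2], take $g=0$, $\mathbf H=\mu\mathbf I/2$, and constant parameters $\mu>L$, $0<c<\mu/2$, $0<\gamma<1/L$. The networks may be arbitrary measurable maps and may vary with the stage. The module $\mathcal F$ of [2] is a query (2) with $\Lambda=\mathbf I/\mu$, so each stage needs at most three queries.

We check the descent estimate directly. Write $\Delta=x^l-x^{l-1}$. For an accepted proposal, the computable optimality error of [2] gives
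$$\|\nabla f(x^l)+\mu\Delta\|\le c\|\Delta\|.$$
Therefore $\|\nabla f(x^l)\|\le(\mu+c)\|\Delta\|$ and
$$f(x^{l-1})-f(x^l)\ge-\langle\nabla f(x^l),\Delta\rangle-\tfrac L2\|\Delta\|^2\ge\big(\mu-c-\tfrac L2\big)\|\Delta\|^2.$$
A feedback step satisfies the same two bounds with constants $1/\gamma+L$ and $1/\gamma-L/2$. Hence $\sum_l\|\nabla f(x^l)\|^2<\infty$, and PODM is standard.

**Corollary 1.** *Let $n\ge6$ and $\eta>0$. For any countable family of deterministic standard algorithms, there are one admissible $f\in C^2$ and one set $K\subset B$ with $\operatorname{vol}K\ge(1-\eta)\operatorname{vol}B$ such that the iterates of every algorithm in the family accumulate at every point of $K$.*

The family may contain, for instance, all finitely described versions of PODM with parameters as above.

## 6 Conclusions

This paper determined how large the limit set of an efficient nonconvex solver must be without semi-algebraicity. When $s<n-1$, no deterministic network or safeguard can guarantee even that this set has volume zero. Randomization lowers its Hausdorff dimension to $n-s$, provided the seed is not discrete. It does not improve the optimal topological dimension $n-1-\lfloor s\rfloor$.

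---

# Supplemental Materials

We first state the classical facts that we use. Section B proves the lower bounds, and Section C proves the upper bounds.

## A Facts from Dimension Theory

**Fact 1** [17]. Any subset of $\mathbb R^n$ whose points have at most $m$ rational coordinates has topological dimension at most $m$.

**Fact 2** [17, Chapter VI]. If $K\subset\mathbb R^n$ is compact and $\dim K<m$, then every continuous map $K\to\mathbb R^m$ is a uniform limit of continuous maps that omit $0$.

**Fact 3** [18, 20]. For $0<\alpha<n$, let
$$I_\alpha(\nu)=\iint\|x-y\|^{-\alpha}\,d\nu(x)\,d\nu(y).$$
On signed measures with bounded, compactly supported densities, $I_\alpha\ge0$ and $I_\alpha^{1/2}$ satisfies the triangle inequality. On positive measures in $B$, $I_\alpha$ is lower semicontinuous under weak convergence. A compact set that carries a nonzero finite positive measure with finite $I_\alpha$ has Hausdorff dimension at least $\alpha$.

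**Fact 4** [19; 20, Theorem 9.5]. Let $0<\alpha<n$. Divide $Q$ into $2^n$ equal closed cubes, retain each independently with probability $2^{-\alpha}$, and repeat in every retained cube. The resulting compact limit set, called *$\alpha$-percolation*, meets any fixed compact $K\subset Q$ with $\dim_HK>\alpha$ with positive probability.

## B Proofs of the Lower Bounds

We use the following *locality* property. Suppose two admissible functions agree near the first $k$ points visited in a run on one of them. Then the runs with the same seed have the same first $k$ answers, the same output $x^k$, and the same next query. This follows by induction from the uniqueness in (2).

### Proof of Proposition 1

**Step 1: Tilting the floor.** Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that vanishes to infinite order at $0$, has $\varphi'>0$ on $(0,2)$, and equals $1$ on $[2,\infty)$.

Let $\mathcal D$ be the set of smooth diffeomorphisms $\Psi$ of $\mathbb R^n$ that equal the identity outside a compact subset of $\operatorname{int}B(a)$ and satisfy $\|\Psi-\mathrm{id}\|_*<1$. For $\Psi\in\mathcal D$ and $0<\varepsilon\le1$, put $f_\Psi=f$ outside $U$ and
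$$f_\Psi(\Theta\xi)=f(\Theta\xi)+\varepsilon\big(\varphi(\|\Psi\xi\|)^{p+2}-1\big),\qquad\xi\in B(2).$$

Note that $f\circ\Theta\circ\Psi^{-1}=f\circ\Theta$, because $f$ is constant on $P$. Thus $f_\Psi\circ\Theta\circ\Psi^{-1}$ has positive radial derivative away from $0$. The only critical point of $f_\Psi$ is $\Theta\Psi^{-1}(0)$, which we call the *bottom*.

On $a\le\|\xi\|\le2$, the radial derivative of $f_\Psi\circ\Theta$ is at least $\varepsilon$ times that of $f\circ\Theta+\varphi(\|\cdot\|)^{p+2}$. The latter is continuous and positive. Hence there is $\kappa>0$, independent of $\varepsilon$ and $\Psi$, such that $\|\nabla f_\Psi\|\ge\kappa\varepsilon$ outside $\Theta(B(a))$. Set $\varepsilon=T^{-1/q}/(\kappa\theta)$. Then
$$\|\nabla f_\Psi\|\ge T^{-1/q}/\theta\quad\text{outside }\Theta(B(a)).\tag{7}$$
For large $T$ we have $\varepsilon\le1$ and $\|f_\Psi-f\|_*\le\theta$ for all $\Psi\in\mathcal D$. So every $f_\Psi$ is admissible.

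**Step 2: Hiding the bottom.** Stop the method after $T$ queries and append the query $(x^T,0)$. We claim that for each $k\le T+1$ there is $\Psi\in\mathcal D$ such that, on $f_\Psi$, the bottom is among the first $k$ visited points with probability less than $\theta/2$.

For $k=0$, take the identity. Suppose $\Psi$ works for $k-1$. By continuity of probability, there is a closed ball $D\subset\Theta(\operatorname{int}B(a))$ centered at the bottom that contains one of the first $k-1$ visited points with probability less than $\theta/2$. Let $z$ be the input point of the $k$-th query on $f_\Psi$. Its law has at most countably many atoms.

Take a smooth function $\zeta$ supported in $\Theta^{-1}(\operatorname{int}D)$ and equal to $1$ near $\Psi^{-1}(0)$. For every small vector $v$, the map $\widetilde\Psi=\Psi\circ(\mathrm{id}+\zeta v)$ belongs to $\mathcal D$, and $f_{\widetilde\Psi}=f_\Psi$ outside $D$. The new bottom is $\Theta(\Psi^{-1}(0)-v)\in D$. Choose $v$ so that this point is not an atom of $z$.

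Suppose the first $k-1$ points visited on $f_\Psi$ avoid $D$. By locality, the run on $f_{\widetilde\Psi}$ visits the same points and has the same input $z$. By (2), its $k$-th visited point can be the new bottom only if $z$ is the new bottom. This has probability zero, which proves the claim.

Fix $\Psi$ for $k=T+1$. For every point $y\in U$ visited on $f_\Psi$, other than the bottom, put $\xi(y)=\Psi\Theta^{-1}(y)\ne0$. Define $\Sigma$ to be the set of directions $\xi(y)/\|\xi(y)\|$.

**Step 3: Lowering the rays through $E$.** Let $0<r\le1$. Mollify the indicator of $\{u:\operatorname{dist}(u,E)>r/2\}$ at scale $r/4$. This gives a smooth $\beta:\mathbb R^n\to[0,1]$ with $\|\nabla^\ell\beta\|\le C_\ell r^{-\ell}$. It vanishes on $E$, and it equals $1$ near every point at distance at least $r$ from $E$.

Put $b'=(1+b)/2$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,b]$ and $\chi=1$ on $[b',\infty)$. Define
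$$w(tu)=\varphi(t)\big[\beta(u)+(1-\beta(u))\chi(t)\big],\qquad t\ge0,\ u\in S.$$
Since $\varphi$ vanishes to infinite order at $0$, the function $w$ is smooth on $\mathbb R^n$. It satisfies $\|\nabla^\ell w\|\le C'_\ell r^{-\ell}$, with constants independent of $E$ and $r$.

The bracket is nondecreasing in $t$. Hence $w$ has positive radial derivative wherever $w>0$ and $t<2$. Also $w(tu)=\varphi(t)$ for $t\ge b'$.

Choose a smooth function $\lambda$ that is constant on $[0,1]$, has $\lambda'>0$ on $(1,\infty)$, and equals $t^{p+2}$ for $t\ge2$. For $\delta>0$, let
$$W=\delta^{p+2}\lambda(w/\delta).$$
The function $\lambda(t)-t^{p+2}$ and each of its derivatives are bounded on $[0,\infty)$. So $\|W-w^{p+2}\|_*=O(\delta)$ as $\delta\to0$ with $w$ fixed. Choose $\delta$ so small that

- $\|W-w^{p+2}\|_*\le1$ and $3\delta<\varphi(b')$;
- with probability at least $1-\theta/2$, all the points $\xi(y)$ of Step 2 satisfy $\varphi(\|\xi(y)\|)>2\delta$.

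Put $f'=f$ outside $U$ and
$$f'(\Theta\xi)=f(\Theta\xi)+\varepsilon\big(W(\Psi\xi)-1\big),\qquad\xi\in B(2).$$
The product and chain rules give $\|f'-f\|_*\le C_1\varepsilon r^{-(p+1)}$, where $C_1$ does not depend on $T,r,E,\Psi$. We therefore set
$$r=(C_1\varepsilon/\theta)^{1/(p+1)}=CT^{-1/s}.$$
For large $T$ we have $r\le1$, and $\|f'-f\|_*\le\theta$.

**Step 4: The new basin.** For $t\in(0,3)$ and $u\in S$, let $\bar\rho(t,u)\in(0,b')$ be the unique solution of $w(\bar\rho u)=\delta t$. By the implicit function theorem, $\bar\rho$ is smooth and $\partial_t\bar\rho>0$.

Take a smooth nondecreasing $\omega$ with $\omega=0$ on $[0,\frac12]$ and $\omega=1$ on $[1,3)$. With $\rho_0=\min_u\bar\rho(\frac12,u)>0$, define
$$R(tu)=\big[(1-\omega(t))\rho_0t+\omega(t)\bar\rho(t,u)\big]u.$$
The bracket has positive $t$-derivative, since $\bar\rho\ge\rho_0t$ on $[\frac12,1]$. Moreover, $R$ is linear near $0$. So $R$ is a smooth diffeomorphism of $\operatorname{int}B(3)$ onto its image, and $R(B(t))=\{w\le\delta t\}$ for $1\le t<3$.

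Let $\Theta'=\Theta\circ\Psi^{-1}\circ R$. Then $U'\subset\Theta(B(b'))\subset P$, and on $B(2)$ we have
$$f'(\Theta'\xi)=\text{const}+\varepsilon\delta^{p+2}\lambda(\|\xi\|).$$
In addition, $f'\circ\Theta\circ\Psi^{-1}$ has positive radial derivative at every point of $B(2)$ with $w>\delta$. By compactness, and since $f'=f$ outside $U$, the gradient of $f'$ is bounded away from zero outside $U'$. Thus $(f',\Theta')$ is a basin, and assertion 1 holds.

If $u\in E$ and $a\le t\le b$, then $w(tu)=0$ and $\Psi(tu)=tu$. This gives assertion 2.

**Step 5: Comparing the runs.** Outside an event of probability at most $\theta+\mathbb P(\operatorname{dist}(\Sigma,E)<r)$, the run on $f_\Psi$ has three properties. It does not visit the bottom, it has $\operatorname{dist}(\Sigma,E)\ge r$, and all its points $\xi(y)$ satisfy $\varphi(\|\xi(y)\|)>2\delta$.

In that case $w=\varphi(\|\cdot\|)>2\delta$ near every $\xi(y)$. So every visited point lies outside $U'$, and $\hat f=f'=f_\Psi$ near it. By locality, the run on $\hat f$ has the same output $x^T$, with the same gradient there. Now (7) gives assertion 3. $\square$

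### Proof of Theorem 1

Put $m=n-1-\lfloor s\rfloor$. Then $m\ge1$ and $n-m>s$. Fix numbers $\alpha_i\in(1,n-s)$, $i\ge0$, that increase to $n-s$. Let $\theta_j=\min(1,L)2^{-j-2}$. Let $V_0,V_1,\dots$ list the open balls with rational centers and radii, each infinitely often.

We construct basins $(f_j,\Theta_j)$, positive measures $\nu_j$ on $P_j$ with bounded densities, and Lipschitz maps $h_j:S^{m-1}\to\operatorname{int}P_j$. Start with $\Theta_0=\mathrm{id}$, the uniform probability measure $\nu_0$ on $B$, and $h_0(u)=(u/2,0)$. We will ensure that
$$|\nu_{j+1}(B)-\nu_j(B)|\le2^{-j-2},\qquad I_{\alpha_i}(\nu_{j+1}-\nu_j)^{1/2}\le2^{-j}\quad(i\le j),\tag{8}$$
$$\sup\|h_{j+1}-h_j\|\le2^{-j-4}.\tag{9}$$
If the seed takes countably many values, we will also ensure that
$$\operatorname{vol}(P_j\setminus P_{j+1})\le2^{-j-1}\eta\operatorname{vol}B.\tag{10}$$

**Step 1: Preparing stage $j$.** Choose $\tau\in\operatorname{int}P_j$ outside the null set $h_j(S^{m-1})$. If $V_j$ meets $P_j$, choose $\tau\in V_j$; this is possible because $P_j$ is the closure of its interior. After composing $\Theta_j$ with a diffeomorphism supported in $\operatorname{int}B$, we may assume that $\Theta_j(0)=\tau$.

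Let $\tilde\nu$ be the restriction of $\nu_j$ to the shell $Y=\Theta_j(\{a\le\|\xi\|\le b\})$. Take $a$ so small and $b$ so close to $1$ that

- $\Theta_j(B(a))\subset V_j$ if $\tau\in V_j$;
- $h_j(S^{m-1})\subset Y$;
- (8) holds for $\tilde\nu$ in place of $\nu_{j+1}$, with half the stated bounds;
- (10), if required, holds for $Y$ in place of $P_{j+1}$, with half the stated bound.

The last two conditions can be met by dominated convergence. Apply Proposition 1 with $\theta=\theta_j$. Below, constants may depend on all choices made so far, but not on $T$. Recall that $T$ is a constant multiple of $r^{-s}$.

For every sufficiently large $T$, we now construct closed sets $E_1,E_2,E_3\subset S$, each satisfying
$$\mathbb P\big(\operatorname{dist}(\Sigma,E_\ell)<r\big)\le\theta_j.\tag{11}$$

**Step 2: Directions that preserve Hausdorff dimension.** Partition $S$ by a grid of half-open cubes of diameter $r$. Any point is within distance $r$ of at most $C_n$ cells. Retain the cells independently of each other and of the seed, each with probability
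$$\pi=\frac{\theta_j}{4C_n(T+1)},\qquad\text{so that }\ \pi^{-1}\le Cr^{-s}.$$
Let $E_1$ be the closure of the union of the retained cells. The left side of (11) has mean at most $\theta_j/4$. So (11) holds with probability at least $3/4$ over the choice of cells.

For a cell $A$, let $\nu_A$ be the restriction of $\tilde\nu$ to $\Theta_j(\{tu:u\in A,\ a\le t\le b\})$. Set
$$\nu_{j+1}=\pi^{-1}\sum_{A\text{ retained}}\nu_A.$$
The map $\Theta_j$ is bi-Lipschitz on $B$, and $\nu_A$ lives on the image of a subset of a straight tube of radius $r$. Since $\tilde\nu$ has bounded density, $\nu_A(B)\le Cr^{n-1}$. Likewise, for $1<\alpha<n$ and $x\in\operatorname{supp}\nu_A$,
$$\int\|x-y\|^{-\alpha}d\nu_A(y)\le C\Big(r^{n-\alpha}+r^{n-1}\int_r^2t^{-\alpha}dt\Big)\le C'r^{n-\alpha}.$$

By independence, the cross terms vanish in the following expectations:
$$\mathbb E\,|\nu_{j+1}(B)-\tilde\nu(B)|^2\le\pi^{-1}\sum_A\nu_A(B)^2\le Cr^{n-1-s},$$
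$$\mathbb E\,I_{\alpha_i}(\nu_{j+1}-\tilde\nu)\le\pi^{-1}\sum_AI_{\alpha_i}(\nu_A)\le Cr^{n-s-\alpha_i}\qquad(i\le j).$$
All the exponents are positive. By Markov's inequality, for large $T$ some choice of cells satisfies both (8) and (11). Fix it.

**Step 3: Directions that preserve topological dimension.** Let $E_0$ be the radial projection of $\Theta_j^{-1}h_j(S^{m-1})$ onto $S$. It is a Lipschitz image of $S^{m-1}$. Hence its $r$-neighborhood in $S$ has area at most $Cr^{n-m}$.

For a rotation $O$, put
$$E_2=OE_0,\qquad h_{j+1}=\Theta_j\circ O\circ\Theta_j^{-1}\circ h_j.$$
Condition (9) holds for all $O$ in a neighborhood of the identity that does not depend on $T$. Draw $O$ from Haar measure conditioned on this neighborhood. Any fixed point of $S$ is then within distance $r$ of $E_2$ with probability at most $Cr^{n-m}$.

So the left side of (11) has mean at most $C(T+1)r^{n-m}\le C'r^{n-m-s}$, which tends to zero. For large $T$, fix a rotation that satisfies (9) and (11).

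**Step 4: Directions that preserve volume.** Suppose the seed takes countably many values. Choose a finite set of seeds with total probability at least $1-\theta_j$, independently of $T$. Let $E_3$ consist of the points of $S$ at distance at least $r$ from $\Sigma$ for all these seeds. Then (11) holds, and
$$\operatorname{area}(S\setminus E_3)\le C(T+1)r^{n-1}\le C'r^{n-1-s}\to0.$$
For large $T$, the set $\Theta_j(\{tu:u\in E_3,\ a\le t\le b\})$ therefore satisfies (10) in place of $P_{j+1}$. For other seed distributions, take $E_3=\emptyset$.

Fix $T=T_j>j$ large enough for Steps 2–4. Let $(f_{j+1},\Theta_{j+1})$ be the basin that Proposition 1 gives for $E=E_1\cup E_2\cup E_3$. By assertion 2 of that proposition, $\operatorname{int}P_{j+1}$ carries $\nu_{j+1}$ and contains the image of $h_{j+1}$, and (10) holds when required. This completes stage $j$.

**Step 5: The limiting objective.** Since $\sum_j\theta_j\le L/2$, the functions $f_j$ converge to some $f\in C^{p+1}$ with $\|f-f_0\|_*\le L/2$. We have $U_{j+1}\subset P_j\subset U_j$, and $f=f_j$ outside $U_j$. Let
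$$K=\bigcap_jP_j=\bigcap_jU_j.$$
This is a nonempty compact connected set.

A point outside $K$ lies outside some $U_j$, so it is not critical. On $K$, each $f_j$ is constant and has zero gradient, so the same holds for $f$. Since $f$ is coercive, $K$ is both its critical set and its set of minimizers. In particular, $f$ is admissible.

Let $V$ be a rational ball that meets $K$. Along the indices $j$ with $V_j=V$, Proposition 1, (11) and (3) give
$$\mathbb P(x^{T_j}\notin V)\le4\theta_j+\mathbb P\big(\|\nabla f(x^{T_j})\|\ge T_j^{-1/q}/\theta_j\big)\to0.$$
Hence, almost surely, infinitely many outputs lie in $V$. There are countably many such balls, so $K\subset\Omega$ almost surely.

**Step 6: The size of $K$.** Summing (10) gives assertion 4.

By (8), the measures $\nu_j$ have masses in $[\frac12,\frac32]$, and $\sup_jI_{\alpha_i}(\nu_j)<\infty$ for every $i$. A weak limit point is a nonzero measure on $K$ with all these energies finite. Fact 3 gives $\dim_HK\ge n-s$.

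Finally, suppose that $\dim K<m$. Let $\Pi$ be the projection onto the first $m$ coordinates. By Fact 2 and Tietze's theorem, there is a continuous map $\Pi':\mathbb R^n\to\mathbb R^m$ with $\Pi'\ne0$ and $\|\Pi'-\Pi\|<1/4$ on $K$. These conditions also hold on a neighborhood of $K$, and hence on $P_j$ for large $j$.

Since $P_j$ is contractible, $\Pi'\circ h_j$ is null-homotopic in $\mathbb R^m\setminus\{0\}$. By (9), however,
$$\|\Pi'(h_j(u))-u/2\|<\tfrac14+\tfrac18<\tfrac12.$$
So $\Pi'\circ h_j$ is homotopic in $\mathbb R^m\setminus\{0\}$ to $u\mapsto u/2$, which is not null-homotopic. This contradiction proves that $\dim K\ge m$. $\square$

### Proof of Corollary 1

Let each algorithm query its iterates and report the earliest one with the smallest gradient so far. This gives a method that satisfies (3) with $q=2$ whenever $g=0$, which is the only case used in Theorem 1. Choose one of these methods at random, giving each positive probability. The mixture also satisfies (3), by dominated convergence.

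Since $4<n-1$, Theorem 1 provides $f$ and $K$. Every seed has positive probability, so $K\subset\Omega$ for every algorithm in the family.

The index of the reported iterate is nondecreasing. It tends to infinity, because $\Omega$ has more than one point. Hence every point of $\Omega$ is an accumulation point of the original iterates. $\square$

## C Proofs of the Upper Bounds

### Proof of Proposition 2

Taylor's theorem gives
$$|f(x)-\mathcal T_y(x)|\le\frac{L\|x-y\|^{p+1}}{(p+1)!},\qquad\|\nabla f(x)-\nabla\mathcal T_y(x)\|\le\frac{L\|x-y\|^p}{p!}.$$
Thus $f_{A,e}\le f$. For $x\in A$, the center of a cube containing $x$ gives $f_{A,e}(x)\ge f(x)-2e/(p+1)!\ge f(x)-e$.

The function minimized in (4) is lower semicontinuous. It is at least $\Phi(y)+L\|y-x\|^{p+1}/(p+1)!$, with equality at $y=x$. This gives the existence of $x^+$ and the stated decrease. The optimality condition gives
$$\operatorname{res}(x^+)\le3L\|x^+-x\|^p/p!,$$
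which is at most $\varepsilon$ at the last step.

Each earlier step has length greater than $\sigma$, so it lowers $\Phi$ by at least $\varepsilon\|x^+-x\|/(3(p+1))$. These steps therefore have total length at most $3(p+1)e/\varepsilon$. Both remaining bounds follow. $\square$

### Proof of Proposition 3

By Proposition 2,
$$\arg\min\Phi\subset Z_i\subset\{\Phi\le\Phi^*+2/i\}.$$
So the compact sets $Z_i$ decrease to $\arg\min\Phi$. The descent in step 3 always stops, and the output of stage $i$ has residual at most $\varepsilon=2^{-i}$.

Steps 1, 3 and 4 cost, respectively,
$$O\big(i^{n/(p+1)}\big),\qquad O\big(\varepsilon^{-(p+1)/p}\big),\qquad O\big(\varepsilon^{-q}+i+\varepsilon^{-1/p}\big)$$
queries. The first $i$ stages thus cost $O(2^{iq})$, which proves (6).

Each set $A$ in step 4 contains $z_i$, and the descent starts at a point with $\Phi\le\min_A\Phi+\varepsilon r$. So the output of stage $i$ has $\Phi\le\Phi^*+2/i+2^{-i}$. Coercivity gives boundedness, and lower semicontinuity gives $\Omega\subset\arg\min\Phi$.

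Now suppose the final probes are thin, and let $F_j$ be the first one that meets $\arg\min\Phi$. By compactness, all earlier probes miss $Z_i$ for large $i$. So step 2 eventually selects $F_j$, and
$$z_i\to z^*:=\operatorname{first}(F_j\cap\arg\min\Phi).$$

Fix a small dyadic $r$. For large $i$, the set $A=F_j\cap(z_i+B(r))$ contains $z^*$, and it is searched because of (5). The descent then starts with $\Phi\le\Phi^*+\varepsilon r$. By Proposition 2, it stops within the allowed number of steps, at distance at most $(3p+4)r+\sigma$ from $z_i$.

The output is at least as close to $z_i$. Letting $i\to\infty$ and then $r\to0$ shows that the outputs converge to $z^*$. $\square$

### Proof of Theorem 2

We first identify two kinds of thin probes. Put $\delta=(\varepsilon r/L)^{1/(p+1)}$.

Let $F$ be a compact subset of an affine subspace or a round sphere of dimension at most $s$. For $\delta\le r$, the count in (5) is at most
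$$C(r/\delta)^s=CL^qr^{pq}\varepsilon^{-q}.$$
Since $pq\ge2$, such a probe is thin.

A compact set of upper box dimension less than $s$ is also thin. Indeed, for fixed $r$, its count is $o(\delta^{-s})=o(\varepsilon^{-q})$.

**Part 1.** As probes, use the countably many sets obtained by fixing $n-\lfloor s\rfloor$ coordinates of $Q$ at rational values. They are thin. If one of them meets $\arg\min\Phi$, then $\Omega$ is a point by Proposition 3. Otherwise, every point of $\Omega\subset\arg\min\Phi$ has at most $n-1-\lfloor s\rfloor$ rational coordinates, and Fact 1 applies.

**Part 2.** Add to these probes infinitely many independent copies of $\alpha$-percolation, for every rational $\alpha\in(n-s,n)$. The expected number of cubes retained at level $\ell$ is $2^{\ell(n-\alpha)}$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $\ell^22^{\ell(n-\alpha)}$ for large $\ell$. Thus the new probes have upper box dimension less than $s$, and almost surely all probes are thin. The argument of Part 1 still bounds $\dim\Omega$.

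If $\dim_H\arg\min\Phi\le n-s$, then the same bound holds for $\Omega$. Otherwise, choose a rational $\alpha$ with
$$n-s<\alpha<\dim_H\arg\min\Phi.$$
By Fact 4 and independence, some copy of $\alpha$-percolation meets $\arg\min\Phi$ almost surely. Then $\Omega$ is a point.

**Part 3.** The points $\operatorname{first}(Z_i)$ do not depend on the probes, and they converge to a minimizer $z^*$. Let $F_j$ be a sphere of radius $1/j$, centered at $\operatorname{first}(Z_j)$ at stage $j$. Before step 2 of each later stage $i$, move its center to $\operatorname{first}(Z_i)$ if the two are more than $1/(2j)$ apart. Each center moves finitely often. The spheres are thin because $s\ge n-1$. If some final sphere meets $\arg\min\Phi$, Proposition 3 applies.

Otherwise, each $F_j$ eventually misses $Z_i$. Since $F_j$ lies within $3/(2j)$ of $\operatorname{first}(Z_i)$ at every stage $i\ge j$, it follows that $z_i\to z^*$.

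Fix $j$. For large $i$, the point $z_i$ lies inside the sphere $F_j$, and the distance from $\{\Phi\le\Phi^*+2/i\}$ to $F_j$ is bounded below by a positive constant. The descent from $z_i$ stays in this sublevel set. By Proposition 2, its steps have length $O(i^{-1/(p+1)})$, so it cannot cross $F_j$ for large $i$.

The output is therefore within $2/j$ of $z_i$ for all large $i$. Since $j$ is arbitrary, the outputs converge to $z^*$. $\square$
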